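\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ubar}{\overline{u}}

\title{A Short Proof of the Bounds for Imperfect-Recall Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kroer and Sandholm bounded how much a player can gain in a perfect-recall game by deviating from a strategy computed in a chance-relaxed skew well-formed abstraction of it. We give a short, self-contained proof of this bound, for the same class of games and with the same constants. The proof consists of three identities: one for a pair of matched nodes, one for a pair of merged information sets, and one for a path of play. It needs no induction over the levels of the tree.

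We also show that the printed statement needs two corrections. The distribution error must include the opponents' play, and the self-trembling guarantee must be scaled by the probability of the information set. Both corrections match what the original argument uses, and one small game shows that the theorem is false if either is omitted. Finally, we show how to keep the printed distribution error by changing its weight.
\end{abstract}

\section{Introduction}

A game that is too large to solve is commonly replaced by an abstraction in which some information sets are merged. A strategy is computed there and then played in the original game. The merging may make a player forget what she once knew, so the abstraction may have imperfect recall. Guarantees for this procedure are delicate: even refining an abstraction can make the resulting strategy worse~\cite{Waugh09}.

Lanctot et al.~\cite{Lanctot12} bounded the regret of counterfactual regret minimization~\cite{Zinkevich07} in skew well-formed abstractions, where nature's probabilities at merged information sets are proportional. Kroer and Sandholm~\cite{KS16}, building on their work on perfect recall~\cite{KS14}, removed both the proportionality and the dependence on an algorithm. Their main theorem concerns \emph{chance-relaxed skew well-formed} (CRSWF) games. It bounds the gain from any deviation by a probability-weighted sum of abstract regrets and of reward, transition, and distribution errors. They later developed a more general framework~\cite{KS18}, based on an exact decomposition into errors that depend on the strategy played.

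The proof in~\cite{KS16} has two parts. The first transfers regret between merged information sets, by expanding the regret into nested sums and passing the three errors through them in a long chain of inequalities. The second is an induction over the levels of the tree. We keep this division, which goes back to~\cite{Lanctot12}, and replace both parts. For the first, we compare the \emph{values of two matched nodes} under an \emph{arbitrary} abstract profile. The players' probabilities are then a common factor, and one identity accounts for the reward and transition errors, both before and after a deviation. The distribution error appears only when we average over nodes. For the second part, we telescope node values along one random play.

The telescoping identity is not new, although we prove it here. It is the performance difference lemma of Kakade and Langford~\cite{Kakade02}. In games it underlies the regret decompositions of~\cite{Zinkevich07,Farina19}, and versions of it appear in~\cite{Zhou18,Tian20,Bai22}. Our comparison of nodes is in the spirit of the simulation lemma of Kearns and Singh~\cite{Kearns02}. From~\cite{KS16} we take two further ideas: comparing with a merged information set of least regret, and repairing a Nash equilibrium off the path of play.

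The theorem cannot be proved word for word as printed, because it is false in two respects.
\begin{enumerate}
\item The distribution error is defined in~\cite{KS16} from nature's probabilities alone, but the proof there applies it to conditional distributions that include the opponents' play. We define it from the latter distributions.
\item The conclusion in~\cite{KS16} gives every information set the same bound $\epsilon$ as the root. The induction there yields a bound that is divided by the probability of the information set. We prove that bound, together with the bound $\epsilon$ at the root.
\end{enumerate}
Section~\ref{sec:main} proves the corrected theorem and its companion for Nash equilibria. Section~\ref{sec:printed} gives the counterexample, and a valid bound in terms of the printed distribution error. No outside result is used.

\section{Extensive-form games and abstraction concepts}

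Let $\Gamma$ be a finite extensive-form game with perfect recall, players $N$, and non-negative utilities $u_i$. Nature is Player $0$. Action $a$ at node $s$ leads to the node $sa$, and $Z_s$ is the set of leaves below $s$. For a behavioral profile $\sigma$, let $\pi^\sigma(s)$ be the probability of reaching $s$, and $\pi^\sigma(s,z)$ the probability of going from $s$ to $z$. A subscript $i$ keeps only the factors due to Player $i$, and a subscript $-i$ omits them. The probability of an information set, with any subscript, is the sum over its nodes.

The abstraction $\Gamma'$ is obtained by merging information sets of the same player. We write $\cP(I')$ for the information sets of $\Gamma$ that make up the abstract set $I'$, and $f_I$ for the abstract set containing $I$. Every profile of $\Gamma'$ is also a profile of $\Gamma$. The profile $\sigma_{I'\to a}$ plays $a$ at $I'$ and otherwise agrees with $\sigma$.

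\subsection{CRSWF games}

\begin{definition}[\cite{KS16}]\label{def:crswf}
The game $\Gamma'$ is \emph{CRSWF with respect to} $\Gamma$ if the following holds for each player $i$, each abstract set $I'$ of $i$, and all $I,J\in\cP(I')$. There are bijections $s\mapsto\phi s$ from $I$ to $J$ and $z\mapsto\phi z$ from each $Z_s$ to $Z_{\phi s}$ such that, with moves recorded as pairs of an abstract information set and an action:
\begin{enumerate}
\item the players other than $i$ and nature make the same sequence of moves from the root to $s$ as from the root to $\phi s$, and the same from $s$ to $z$ as from $\phi s$ to $\phi z$;
\item Player $i$ makes the same sequence of moves from $s$ to $z$ as from $\phi s$ to $\phi z$.
\end{enumerate}
\end{definition}

In~\cite{KS16} the matching of nodes is described in the text before the formal definition, and is presupposed by the error terms. We have written it into the definition.

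Let $h(I)$ be the largest number of moves of Player $i$ on a path from her information set $I$ to a leaf. If one node of her set $K$ lies strictly below $I$, then by perfect recall all of them do, so $h(K)<h(I)$. By Condition 2, merged sets have the same $h$. Thus $h$ is defined on her abstract sets and decreases strictly along every play. In particular, \emph{no play meets an abstract information set twice}.

\subsection{Value functions}

Fix a player $i$ and a profile $\sigma$ of $\Gamma'$, and write $u=u_i$. The value of a node is $V^\sigma(s)=\sum_{z\in Z_s}\pi^\sigma(s,z)u(z)$, and $V^\sigma$ denotes the value of the root. Call an information set $I$ of Player $i$ \emph{live} if $\pi^\sigma_{-i}(I)>0$. For live $I$ and $s\in I$, put
\[
b(s)=\frac{\pi^\sigma_{-i}(s)}{\pi^\sigma_{-i}(I)},\qquad
g(s,a)=V^\sigma(sa)-V^\sigma(s).
\]
The belief $b$ does not depend on $\sigma_i$. By perfect recall it equals $\pi^\sigma(s)/\pi^\sigma(I)$ whenever that ratio is defined. The value of $I$ and the regret for action $a$ at $I$ are
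\[
V^\sigma(I)=\sum_{s\in I}b(s)V^\sigma(s),\qquad
r(I,a)=\sum_{s\in I}b(s)g(s,a).
\]

The value of an abstract set $I'$ is the average of the values of its live members, with weights $\mu(J)=\pi^\sigma(J)/\pi^\sigma(I')$. If $I'$ has live members but $\pi^\sigma(I')=0$, then, as in~\cite{KS16}, $\mu$ may be any distribution on them. The regret $r(I',a)$ is the increase in this value under $\sigma_{I'\to a}$. Since no play meets $I'$ twice,
\begin{equation}\label{eq:average}
r(I',a)=\sum_{J}\mu(J)\,r(J,a).
\end{equation}
The immediate regret is $r(I')=\max_a r(I',a)$. It is non-negative, because $\sum_a\sigma(I',a)r(I',a)=0$.

\subsection{Equilibrium concepts}

A profile is an \emph{$\epsilon$-Nash equilibrium} of a game if no player can raise her value at the root by more than $\epsilon$ by changing her behavioral strategy in that game. It is a Nash equilibrium if this holds with $\epsilon=0$. The \emph{self-trembling} property~\cite{KS14,KS16} asks in addition for a bound on the gain at every live information set.

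\subsection{Error terms}

Let $I,J\in\cP(I')$ be live, and fix any scaling factor $\delta=\delta_{I,J}>0$. We omit the subscript $I,J$ when the pair is clear. For $s\in I$ and $z\in Z_s$, the errors at the leaf $z$ are
\[
\epsilon^R(z)\ge|u(z)-\delta u(\phi z)|,\qquad
\epsilon^0(z)=|\pi_0(s,z)-\pi_0(\phi s,\phi z)|.
\]
Let $\ubar(s)=\max_{j\in N,\,z\in Z_s}\bigl(u_j(z)+\epsilon^R(z)\bigr)$, so that
\begin{equation}\label{eq:range}
0\le\delta u(\phi z)\le\ubar(s)\qquad\text{for all }z\in Z_s.
\end{equation}
An \emph{action vector} $\vec a$ chooses an action at each abstract information set of each player in $N$. Let $Z_s^{\vec a}$ be the set of leaves whose path from $s$ agrees with $\vec a$. The reward, transition, and distribution errors are
\begin{gather*}
\epsilon^R(s)=\max_{\vec a}\sum_{z\in Z_s^{\vec a}}\pi_0(s,z)\,\epsilon^R(z),\qquad
\epsilon^0(s)=\max_{\vec a}\sum_{z\in Z_s^{\vec a}}\epsilon^0(z)\,\ubar(s),\\
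\epsilon^D=\sum_{s\in I}|b(s)-b(\phi s)|\,\ubar(s).
\end{gather*}
In~\cite{KS16}, $\epsilon^R(s)$ is computed by averaging at nature's nodes and maximizing at all other nodes. That number is at least ours, so our bounds hold for it too. The total error of the pair is
\[
E_{I,J}=2\sum_{s\in I}b(s)\bigl(\epsilon^0_{I,J}(s)+\epsilon^R_{I,J}(s)\bigr)+\epsilon^D_{I,J}.
\]

\section{Low regret in the abstraction gives low regret in the full game}\label{sec:main}

We begin with a single information set. All maxima over $J$ range over the live members of $\cP(f_I)$.

\begin{proposition}\label{pro:local}
Let $\Gamma'$ be CRSWF with respect to $\Gamma$, and let $\sigma$ be a profile of $\Gamma'$. For each live information set $I$ and each action $a$ at $I$,
\[
r(I,a)\le\psi(I):=\max_J\bigl(\delta_{I,J}\,r(f_I)+E_{I,J}\bigr).
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:average}, some live $J\in\cP(f_I)$ has $r(J,a)\le r(f_I,a)\le r(f_I)$. Fix this $J$.

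Let $\rho$ be any profile of $\Gamma'$, and let $s\in I$. By Definition~\ref{def:crswf}, the players contribute the same factor $w(z)=\pi^\rho_{-0}(s,z)$ to the path from $s$ to $z$ and to the path from $\phi s$ to $\phi z$. Hence
\begin{equation}\label{eq:node}
\begin{split}
V^\rho(s)-\delta V^\rho(\phi s)=\sum_{z\in Z_s}w(z)\Bigl[\,
&\pi_0(s,z)\bigl(u(z)-\delta u(\phi z)\bigr)\\[-2mm]
&+\bigl(\pi_0(s,z)-\pi_0(\phi s,\phi z)\bigr)\,\delta u(\phi z)\Bigr].
\end{split}
\end{equation}
By~\eqref{eq:range}, the bracket has absolute value at most $\pi_0(s,z)\epsilon^R(z)+\epsilon^0(z)\ubar(s)$. Also, $w(z)$ is the probability that $z\in Z_s^{\vec a}$ when the entries of $\vec a$ are drawn independently according to $\rho$. An average over $\vec a$ is at most the maximum, so~\eqref{eq:node} has absolute value at most $\epsilon^R(s)+\epsilon^0(s)$.

Apply this to $\rho=\sigma_{f_I\to a}$ and to $\rho=\sigma$. In both cases $\delta V^\rho(\phi s)\in[0,\ubar(s)]$ by~\eqref{eq:range}. Subtracting gives
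\begin{equation}\label{eq:gain}
g(s,a)-\delta g(\phi s,a)\le2\bigl(\epsilon^0(s)+\epsilon^R(s)\bigr),
\qquad|\delta g(\phi s,a)|\le\ubar(s).
\end{equation}
Therefore
\begin{align*}
r(I,a)-\delta r(J,a)
&=\sum_{s\in I}b(s)\bigl(g(s,a)-\delta g(\phi s,a)\bigr)
+\sum_{s\in I}\bigl(b(s)-b(\phi s)\bigr)\,\delta g(\phi s,a)\\
&\le E_{I,J}.\qedhere
\end{align*}
\end{proof}

We now turn to the main theorem. For a pure strategy $\tau$ of Player $i$ in $\Gamma$, let $\cD^\tau$ consist of her live information sets $K$ such that her moves on the way to $K$ agree with $\tau$. Let $\cD^\tau_I$ consist of her live sets $K$ at or below $I$ such that her moves from $I$ to $K$ agree with $\tau$. By perfect recall, these conditions do not depend on the choice of a node in $K$.

\begin{theorem}[Theorem 1 of~\cite{KS16}, corrected]\label{the:main}
Let $\Gamma'$ be CRSWF with respect to $\Gamma$, and let $\sigma$ be a profile of $\Gamma'$. By deviating from $\sigma$ in $\Gamma$, Player $i$ gains at most
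\begin{equation}\label{eq:eps}
\epsilon_i=\max_\tau\sum_{K\in\cD^\tau}\pi^\sigma_{-i}(K)\,\psi(K)
\end{equation}
at the root. Thus $\sigma$ is an $\epsilon$-Nash equilibrium of $\Gamma$ for $\epsilon=\max_i\epsilon_i$. At each live information set $I$ she gains at most
\begin{equation}\label{eq:tremble}
\max_\tau\sum_{K\in\cD^\tau_I}\frac{\pi^\sigma_{-i}(K)}{\pi^\sigma_{-i}(I)}\,\psi(K)
\;\le\;\frac{\epsilon_i}{\pi^\sigma_{-i}(I)}.
\end{equation}
\end{theorem}

\begin{proof}
A behavioral strategy amounts to drawing a pure strategy in advance, so it suffices to consider a pure deviation $\tau$. Draw $s_0\in I$ according to $b$, and follow $(\tau,\sigma_{-i})$ along $s_0,s_1,\dots$ to a leaf $s_T$. Then
\[
u(s_T)-V^\sigma(s_0)=\sum_{t<T}\bigl(V^\sigma(s_{t+1})-V^\sigma(s_t)\bigr).
\]
At a node of nature or of another player, the move follows $\sigma$, so the increment has conditional mean zero. At a node $s$ in a set $K$ of Player $i$, the increment is $g(s,\tau(K))$. This node is visited with probability $\pi^\sigma_{-i}(s)/\pi^\sigma_{-i}(I)$ if $K\in\cD^\tau_I$, and with probability zero otherwise. Taking expectations,
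\[
V^{\tau,\sigma_{-i}}(I)-V^\sigma(I)
=\sum_{K\in\cD^\tau_I}\frac{\pi^\sigma_{-i}(K)}{\pi^\sigma_{-i}(I)}\,r(K,\tau(K)).
\]
Proposition~\ref{pro:local} bounds this by the left side of~\eqref{eq:tremble}. Starting the play at the root gives~\eqref{eq:eps} in the same way. For the inequality in~\eqref{eq:tremble}, change $\tau$ above $I$ so that it plays toward $I$. Then $\cD^\tau_I$ is unchanged and contained in $\cD^\tau$, and $\psi\ge0$.
\end{proof}

Grouping the terms of~\eqref{eq:eps} by level gives the formula in~\cite{KS16}. By~\eqref{eq:tremble}, $\sigma$ is $\epsilon$-self-trembling when gains are measured in the unnormalized counterfactual values $\pi^\sigma_{-i}(I)V^\sigma(I)$.

For a Nash equilibrium of the abstraction the regret terms can be dropped, even though regret may be positive off the path of play.

\begin{theorem}[Theorem 2 of~\cite{KS16}, corrected]\label{the:nash}
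Let $\Gamma'$ be CRSWF with respect to $\Gamma$. A Nash equilibrium $\sigma$ of $\Gamma'$ is an $\epsilon$-Nash equilibrium of $\Gamma$ for
\[
\epsilon=\max_{i\in N}\max_\tau\sum_{I\in\cD^\tau}\pi^\sigma_{-i}(I)\max_J E_{I,J}.
\]
\end{theorem}

\begin{proof}
Fix $i$. Take her abstract sets $I'$ that have a live member and satisfy $\pi^\sigma(I')=0$, in order of increasing $h$. At each one, put all the weight $\mu$ on one live member $J$, and switch to an action that maximizes the value of $J$. Later switches do not occur below $J$, so the final profile $\hat\sigma$ has zero regret at all these sets.

The switches do not change the distribution of play. So $V^{\hat\sigma}=V^\sigma$, and $\hat\sigma_i$ is still a best response in $\Gamma'$. At a set $I'$ that is reached, switching to $a$ would change her payoff by $\pi^{\hat\sigma}(I')\,r(I',a)$, so $\hat\sigma$ has zero regret there too. Now apply~\eqref{eq:eps} to $\hat\sigma$ and Player $i$. The live sets, the weights $\pi_{-i}$, and the errors depend only on $\hat\sigma_{-i}=\sigma_{-i}$.
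\end{proof}

\section{The printed statement needs both corrections}\label{sec:printed}

For $s\in I$, let $c(s)=\pi_0(s)/\pi_0(I)$. The distribution error printed in~\cite{KS16} is
\[
\tilde\epsilon^D=\sum_{s\in I}|c(s)-c(\phi s)|\,\ubar(s).
\]
Let $o(s)\in[0,1]$ be the factor of $\pi^\sigma(s)$ due to the players other than $i$ and nature. Then
\begin{equation}\label{eq:tilt}
b(s)=\frac{\pi_0(I)}{\pi^\sigma_{-i}(I)}\,c(s)\,o(s),\qquad o(\phi s)=o(s).
\end{equation}
So $\tilde\epsilon^D=\epsilon^D$ if $o$ is constant on $I$, as in one-player games, or if $c(s)=c(\phi s)$ for all $s$. In general, an opponent can magnify a small difference in nature's probabilities.

Consider the following constant-sum game, where $0<\eta<1/4$. Nature draws a uniform bit $x$. It then draws a state $\theta$ equal to $x$, $1-x$, or $*$, with probabilities $3\eta/4$, $\eta/4$, and $1-\eta$. Player 2 learns only whether $\theta=*$, and stops or continues. If he continues, Player 1 sees only $x$ and guesses a bit. Player 1 receives $1$ if her guess equals $\theta$, or if Player 2 stops when $\theta\ne*$. Otherwise she receives $0$. Player 2 receives $1-u_1$. (Forced moves can be added to meet the conventions of~\cite{KS16} on the root and the depth of the leaves.)

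The abstraction merges the two sets $I_0,I_1$ of Player 1, so that she ignores $x$. Match nodes with equal $\theta$, match their leaves by the guess, and take $\delta=1$. This abstraction is CRSWF, its reward and transition errors are zero, and $\ubar=1$. Let Player 2 continue exactly when $\theta\ne*$, and let Player 1 guess $0$. Given that play continues, $\theta$ is a uniform bit. Hence this profile is a Nash equilibrium of $\Gamma'$, and all its immediate regrets are zero.

Here $\tilde\epsilon^D=\eta$ and $\pi^\sigma_{-1}(I_x)=\eta/2$, so both printed theorems give $\epsilon=\eta^2$. But by guessing $x$, Player 1 gains $3\eta/4-\eta/2=\eta/4>\eta^2$. This shows the need for the first correction. The beliefs on $\theta\in\{0,1\}$ are $(3/4,1/4)$ at $I_0$ and $(1/4,3/4)$ at $I_1$. Thus $\epsilon^D=1$, and Theorem~\ref{the:main} gives the valid bound $\epsilon=\eta$ at the root. At $I_1$, however, Player 1 can gain $1/2>\eta$. This shows the need for the second correction. Letting $\eta\to0$ shows that no constant factor repairs either claim.

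The printed error has the merit of not depending on the profile. It can be kept if its weight is changed.

\begin{proposition}\label{pro:nature}
Proposition~\ref{pro:local} and Theorem~\ref{the:main} remain true when $\epsilon^D_{I,J}$ is replaced by
\[
\frac{\pi_0(I)}{\pi^\sigma_{-i}(I)}\sum_{s\in I}|c(s)-c(\phi s)|\,
\max\{\ubar(s),\,\delta_{I,J}\,r(f_I)\}.
\]
Theorem~\ref{the:nash} remains true when $\epsilon^D_{I,J}$ is replaced by $\tilde\epsilon^D_{I,J}\,\pi_0(I)/\pi^\sigma_{-i}(I)$.
\end{proposition}

\begin{proof}
Choose $J$ as in Proposition~\ref{pro:local}, and put $m=\delta r(f_I)\ge0$ and $G(s)=\delta g(\phi s,a)$. By~\eqref{eq:gain},
\[
r(I,a)\le m+2\sum_{s\in I}b(s)\bigl(\epsilon^0(s)+\epsilon^R(s)\bigr)
+\sum_{s\in I}b(s)\bigl(G(s)-m\bigr).
\]
By~\eqref{eq:tilt}, the choice of $J$ gives $\sum_s c(\phi s)o(s)(G(s)-m)\le0$. Since also $\sum_s(c(s)-c(\phi s))\,m=0$,
\[
\sum_{s\in I}c(s)o(s)\bigl(G(s)-m\bigr)
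\le\sum_{s\in I}\bigl(c(s)-c(\phi s)\bigr)\bigl[o(s)G(s)+(1-o(s))m\bigr].
\]
The bracket has absolute value at most $\max\{\ubar(s),m\}$. Multiplying by $\pi_0(I)/\pi^\sigma_{-i}(I)$ gives the new form of Proposition~\ref{pro:local}. The proofs of the two theorems then apply unchanged, with $m=0$ in the second.
\end{proof}

\section{Discussion}

Identity~\eqref{eq:node} also improves a constant. The weights $w(z)\pi_0(s,z)$ and $w(z)\pi_0(\phi s,\phi z)$ each sum to one. So the last factor $\delta u(\phi z)$ in~\eqref{eq:node} may be replaced by $\delta u(\phi z)-\ubar(s)/2$, which has absolute value at most $\ubar(s)/2$. Every bound above therefore holds with $\epsilon^0(s)$ halved.

The proof never refers to the depth of a node, so it also covers games whose information sets are not arranged in levels. As in~\cite{KS16}, a reward error may be charged once for each move that the player makes above it. We have not determined whether this repetition is necessary.

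\end{document}
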